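\documentclass{amsproc}
\usepackage{amssymb}
\usepackage{amsmath}
\theoremstyle{plain}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\p}{\partial}
\newcommand{\vp}{\varphi}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\h}{\mathfrak{h}}

\begin{document}

\title[Placement of sensors and the Rauzy gasket]{On the placement of sensors in an inverse problem for the Schr\"odinger equation, and the Rauzy gasket}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\noindent {\bf Abstract.} We study the recovery of a real square integrable potential and an unknown generic initial state in the Schr\"odinger equation on $(0,1)$ from the values of the solution at $m$ interior points. We reduce uniqueness to a linear problem and use it to decide where the points should be. For constant potentials the answer is given by a subtractive Euclidean algorithm; a triple with $x_1+x_2+x_3=1$ gives uniqueness if and only if it is a non-rational point of the Rauzy gasket. For almost every placement of $m\geqslant 3$ points, the same algorithm decides whether uniqueness holds on an open dense set of potentials. For $m=2$ we find all placements that give uniqueness for at least one potential.

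\section{Introduction.}

In the inverse problem by one measurement one looks for the real potential $q\in L^2(0,1)$ and the initial state $a\in H^1_0(0,1)$ of the system
\begin{equation}
\label{eq}
\left\{
\begin{array}{ll}
iu_t-u_{xx}+q(x)u=0, & t>0,\quad 0<x<1,\\
u(0,t)=u(1,t)=0, & t>0,\\
u(x,0)=a(x), & 0<x<1,
\end{array}
\right.
\end{equation}
given a few scalar signals produced by $u$. The state $a$ is called \emph{generic} if none of its Fourier coefficients in the eigenfunctions of the system is zero. Avdonin, Mikhaylov and Mikhaylov \cite[Section 4.1]{AMM}, see also \cite{AMR}, recover $q$ and a generic $a$ from $u_x(0,t)$ and $u_x(1,t)$. Spectral estimation gives the eigenvalues and the ratios of the two boundary traces of the eigenfunctions, and these ratios give the norming constants.

For the heat equation such results go back to Suzuki and Murayama \cite{SM}. Suzuki \cite{S1,S2} also treated observations involving interior points, such as an end point value together with interior Cauchy data. Mochizuki and Trooshin \cite{MT} showed that the eigenvalues and the logarithmic derivatives of the eigenfunctions at $x=1/2$ determine $q$. By the three spectra theorem \cite{P,GS}, so do the Dirichlet spectra of $(0,1)$, $(0,x)$ and $(x,1)$ when they are disjoint. Recently Feizmohammadi \cite{F} and Feizmohammadi and Kian \cite{FK} replaced genericity, for end point observations on an interval, by support or smoothness conditions and partial knowledge of the coefficient.

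The passage from ratios to norming constants in \cite{AMM} uses an identity that is specific to the two ends. This suggests a question: \emph{where else can the sensors be placed?} We fix $T>0$ and a placement $X=\{x_1<\dots<x_m\}\subset(0,1)$, $m\geqslant2$, which we also regard as a point of $\mathbb{R}^m$, and we observe
\begin{equation}
\label{obs}
u(x_1,t),\ \dots,\ u(x_m,t),\qquad 0<t<T.
\end{equation}
We say that $X$ \emph{identifies} $q$ if, for a generic $a$, no other pair $(\widetilde q,\widetilde a)$, generic or not, produces the same observation. We shall see that this property does not depend on $a$ or $T$. We have not found the question treated for general placements.

The answer is arithmetic. A subtractive algorithm, applied to the numbers $x_j$ and to the numbers $1-x_j$, singles out a class of placements that we call \emph{admissible}. These are exactly the placements that identify a constant potential. They satisfy $\sum x_j\geqslant1$, and on the critical plane $x_1+x_2+x_3=1$ they are the non-rational placements in a well-known fractal, the Rauzy gasket. For almost every placement of $m\geqslant3$ sensors, the identified potentials contain an open dense subset of $L^2(0,1)$ if and only if the placement is admissible. Two sensors identify a dense set of potentials only if they are symmetric about the midpoint. Certain asymmetric pairs still identify exceptional potentials, and we list all such pairs.

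The algorithm is not new. Its discrete form appears in extensions of the Fine--Wilf periodicity theorem \cite{FW} to words with several periods \cite{CMR,TZ}, and it is known to link systems of interval isometries with the gasket \cite{DHS}. What we add is its role in the inverse problem.

In the second section we collect the facts that we need from Sturm--Liouville theory. In the third section we show that identification is equivalent to uniqueness for two linear homogeneous systems. The last section applies this to constant potentials, to three or more sensors, and to two sensors.

\section{Spectral data and transformation operators.}

We write $\lambda=k^2$ and $\tau=|\operatorname{Im}k|$; a dot denotes differentiation in $\lambda$. Let $\vp(x,\lambda)$ and $\psi(x,\lambda)$ solve $-y''+qy=\lambda y$ with $\vp(0)=\psi(1)=0$ and $\vp'(0)=-\psi'(1)=1$. Then
\begin{equation}
\label{asym}
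\vp=\frac{\sin kx}{k}+O\Big(\frac{e^{\tau x}}{|k|^2}\Big),\qquad
\psi=\frac{\sin k(1-x)}{k}+O\Big(\frac{e^{\tau(1-x)}}{|k|^2}\Big).
\end{equation}
The \emph{characteristic function} of a subinterval is the value at its right end of the solution with Cauchy data $(0,1)$ at its left end. Its zeros are simple, form the Dirichlet spectrum of the subinterval, and determine the function. If the subinterval has length $l$, the $n$-th zero is $(\pi n/l)^2$ plus the mean value of $q$ there, plus an $\ell^2$ remainder. The characteristic functions of $(0,x)$, $(x,1)$ and $(0,1)$ are $\vp(x,\cdot)$, $\psi(x,\cdot)$ and $\Delta=\psi\vp'-\psi'\vp$.

Let $\lambda_n$ be the zeros of $\Delta$, $\alpha_n=\|\vp(\cdot,\lambda_n)\|^2$ and $\phi_n=\alpha_n^{-1/2}\vp(\cdot,\lambda_n)$. The $\phi_n$ are uniformly bounded, $\alpha_n\lambda_n\to1/2$, and
\begin{equation}
\label{kappa}
\psi(\cdot,\lambda_n)=\kappa_n\vp(\cdot,\lambda_n),\qquad \kappa_n\alpha_n=-\dot\Delta(\lambda_n),\qquad (-1)^{n+1}\kappa_n>0.
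\end{equation}
These facts and the next proposition are in \cite{PT}. We denote by $\h$ the space of real sequences $s$ with $\sum n^2s_n^2<\infty$.

\begin{proposition}
\label{PT}
Put $c=\int_0^1q$. The map
$$q\mapsto\big(c,\ (\lambda_n-\pi^2n^2-c)_n,\ (\log|\kappa_n|)_n\big)$$
is a homeomorphism of real $L^2(0,1)$ onto the set of those points of $\mathbb{R}\times\ell^2\times\h$ for which $\lambda_1<\lambda_2<\dots$.
\end{proposition}

Objects related to a second potential $\widetilde q$ carry a tilde. By (\ref{kappa}) and Proposition \ref{PT}, the formula $1+s_n=\alpha_n/\widetilde\alpha_n$ gives a bijection between the potentials $\widetilde q$ isospectral to $q$ and the sequences $s\in\h$ with all $s_n>-1$. For any $s\in\h$ we put
\begin{equation*}
F_s(x,y)=\sum_{n=1}^\infty s_n\phi_n(x)\phi_n(y).
\end{equation*}
The series converges uniformly, and $F_s(x,\cdot)\in H^1_0(0,1)$. We use the Gelfand--Levitan equation in the following form \cite{L,FY}.

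\begin{proposition}
\label{GL}
If $\widetilde q$ is isospectral to $q$ and corresponds to $s$, then $\widetilde\vp(x,\lambda)=\vp(x,\lambda)+\int_0^xK(x,y)\vp(y,\lambda)\,dy$, where for each $x$ the function $K(x,\cdot)$ is the unique solution of
$$K(x,y)+F_s(x,y)+\int_0^xK(x,z)F_s(z,y)\,dz=0,\qquad 0<y<x.$$
\end{proposition}

We also need the Volterra operator $(V_qf)(x)=f(x)+\int_0^xK_q(x,z)f(z)\,dz$ that takes $k^{-1}\sin kx$ to $\vp(x,\lambda)$, see \cite{L}. The function $H(\xi,\eta)=K_q(\xi+\eta,\xi-\eta)$ solves
$$H(\xi,\eta)=\frac12\int_\eta^\xi q+\int_\eta^\xi\!\!\int_0^\eta q(\xi'+\eta')H(\xi',\eta')\,d\eta'\,d\xi'.$$
Successive approximations converge uniformly for $q$ in bounded sets. Differentiating the equation once, we see that for each $x$ the map $q\mapsto K_q(x,\cdot)$ is entire from complex $L^2(0,1)$ to $H^1(0,x)$, and $K_0=0$.

Finally, let $E(b,\nu)$ be the space of entire functions of $\lambda$ that are $O(|k|^{-\nu}e^{b\tau})$ at infinity. By Liouville's theorem $E(0,\nu)$ consists of polynomials, and $E(b,\nu)=\{0\}$ if $b\leqslant0<\nu$. If $\Theta$ is the characteristic function of an interval of length $l$, then
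\begin{equation}
\label{div}
f\in E(b,\nu),\quad f/\Theta\ \text{entire}\quad\Longrightarrow\quad f/\Theta\in E(b-l,\nu-1).
\end{equation}
Indeed, $|\Theta|\geqslant c|k|^{-1}e^{l\tau}$ for large $k$ outside the discs $|k-\pi n/l|<\pi/(4l)$, and in these discs the maximum principle applies.

\section{Linear equations of the identification problem.}

We introduce two linear spaces, which depend on $q$ and $X$:
\begin{align*}
N_-&=\{s\in\h:\ F_s(x_j,y)=0\ \text{ for } 0<y<x_j,\ j=1,\dots,m\},\\
N_+&=\{s\in\h:\ F_s(x_j,y)=0\ \text{ for } x_j<y<1,\ j=1,\dots,m\}.
\end{align*}
The reflection $x\mapsto1-x$, applied to both $q$ and $X$, interchanges them. Let $I(q)$ be the set of potentials that have the same Dirichlet spectra as $q$ on $(0,x_1),\dots,(0,x_m)$ and $(0,1)$.

\begin{lemma}
\label{iso}
The correspondence $\widetilde q\mapsto s$ is a bijection of $I(q)$ onto the convex set $\{s\in N_-: s_n>-1 \text{ for all } n\}$.
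\end{lemma}
\begin{proof}
An isospectral potential lies in $I(q)$ exactly when $\widetilde\vp(x_j,\cdot)=\vp(x_j,\cdot)$ for all $j$, that is, when $K(x_j,\cdot)=0$. By Proposition \ref{GL} this means that $F_s(x_j,\cdot)=0$ on $(0,x_j)$.
\end{proof}

\begin{lemma}
\label{common}
If the functions $\vp(x_j,\cdot)$ have a common zero, then $N_+\neq\{0\}$. If the functions $\psi(x_j,\cdot)$ have one, then $N_-\neq\{0\}$.
\end{lemma}
\begin{proof}
Let $\vp(x_j,\mu)=0$ for all $j$; then $\mu$ is real. If $\mu=\lambda_n$, the $n$-th unit vector lies in $N_+$. Otherwise take $s_n=(\lambda_n-\mu)^{-1}$. Then $F_s$ is the Green function, equal to $\vp(x,\mu)\psi(y,\mu)/\Delta(\mu)$ for $x\leqslant y$, so $s\in N_+$. The second statement follows by reflection.
\end{proof}

\begin{theorem}
\label{crit}
Let $T>0$ and let $a$ be generic for $q$. Then $(q,a)$ is the only pair producing its observation (\ref{obs}) if and only if $N_-=N_+=\{0\}$.
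\end{theorem}
\begin{proof}
Write $a=\sum c_n\vp(\cdot,\lambda_n)$. The condition $a\in H^1_0$ means that $\sum n^2\alpha_n|c_n|^2<\infty$, so the series
\begin{equation}
\label{series}
u(x_j,t)=\sum_n c_n\vp(x_j,\lambda_n)e^{i\lambda_nt}
\end{equation}
converges absolutely. If $\widetilde q\in I(q)$, then $\widetilde a=\sum c_n\widetilde\vp(\cdot,\lambda_n)$ belongs to $H^1_0$ and gives the same observation. By Lemma \ref{iso}, uniqueness fails when $N_-\ne\{0\}$. By reflection it fails when $N_+\neq\{0\}$.

Now let $N_-=N_+=\{0\}$ and let $(\widetilde q,\widetilde a)$ give the same observation. After a reflection we may assume that $x_1+x_m\leqslant1$. By Lemma \ref{common} the functions $\vp(x_j,\cdot)$ have no common zero.

Exponentials $e^{i\omega t}$ with distinct real frequencies satisfying $\sum(1+|\omega|)^{-1}<\infty$ form a minimal family in $L^2(0,T)$, see \cite{AI}. We apply this to the union of the two spectra and equate coefficients in (\ref{series}). Each $\lambda_n$ occurs with a nonzero coefficient for some $j$, so it is an eigenvalue for $\widetilde q$. Both spectra have the form $\pi^2n^2+O(1)$, so they coincide. Moreover, the vectors $(\vp(x_j,\lambda_n))_j$ and $(\widetilde\vp(x_j,\lambda_n))_j$ are proportional. By (\ref{div}),
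$$\frac{\vp(x_1,\cdot)\widetilde\vp(x_j,\cdot)-\vp(x_j,\cdot)\widetilde\vp(x_1,\cdot)}{\Delta}\in E(x_1+x_j-1,1)=\{0\}.$$
Thus $\rho=\widetilde\vp(x_j,\cdot)/\vp(x_j,\cdot)$ does not depend on $j$. It is entire, because the denominators have no common zero. By (\ref{asym}) and (\ref{div}), $\rho-1\in E(0,1)=\{0\}$. Hence $\widetilde q\in I(q)$, and Lemma \ref{iso} gives $\widetilde q=q$. Then (\ref{series}) gives $\widetilde a=a$.
\end{proof}

\begin{remark}
If $x_1+x_m\leqslant1$ and the $\vp(x_j,\cdot)$ have no common zero, the proof shows that the potentials compatible with the observation of a generic state are exactly those in $I(q)$. The equation entered only through the uniqueness of the coefficients in (\ref{series}), so all our results hold for the heat equation $u_t-u_{xx}+qu=0$ as well.
\end{remark}

\section{Application to the placement of sensors.}

\subsection{Constant potentials and the Rauzy gasket}

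Let $p=(p_j)$ be a finite list of positive numbers with minimum $d$. We form a new list $p'$ by keeping one copy of $d$, subtracting $d$ from all other entries, and deleting zeros. Put $p^{(0)}=p$, $p^{(n+1)}=(p^{(n)})'$, $d_n=\min p^{(n)}$, and
\begin{equation*}
\LL(p)=\sup_{n\geqslant0}\,(d_0+\dots+d_{n-1}+2d_n).
\end{equation*}
We call $X$ \emph{admissible} if $\LL(X)\leqslant1$ and $\LL(1-X)\leqslant1$, where $1-X=(1-x_j)_j$.

A function $g$ on $[0,b]$ \emph{has periods} $p$ if $g(t+p_j)=g(t)$ whenever both points lie in $[0,b]$. The next lemma is a continuous version of the reduction used in \cite{CMR,TZ}.

\begin{lemma}
\label{per}
If $b\geqslant\LL(p)$, every continuous function on $[0,b]$ with periods $p$ is constant. If $0<b<\LL(p)$, there is a nonconstant real Lipschitz function with periods $p$. In this case every $t_0$ in some open interval belongs to a finite set $\Omega\subset[0,b]\cap(t_0+\sum\mathbb{Z}p_j)$ whose indicator function has periods $p$.
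\end{lemma}
\begin{proof}
Let $b\geqslant2d$. For a $d$-periodic $g$, the relation $g(t+p_j)=g(t)$ on $[0,b-p_j]$ is the same as $g(t+p_j-d)=g(t)$ on that interval. So restriction is a bijection from the functions on $[0,b]$ with periods $p$ to the functions on $[0,b-d]$ with periods $p'$. Its inverse is $d$-periodic extension.

Put $b_n=b-d_0-\dots-d_{n-1}$. The inequality $b\geqslant\LL(p)$ means that $b_n\geqslant2d_n$ for all $n$. In that case $d_n\to0$ and $g([0,b])=g([0,d_n])$ for all $n$, so a continuous $g$ is constant.

Otherwise take the first $n$ with $b_n<2d_n$. Every function on $[0,b_n]$ supported near $b_n/2$ has periods $p^{(n)}$. We take a smooth bump, or the indicator function of a point $t_0$, and extend it back to $[0,b]$.
\end{proof}

By the lemma, adding entries to a list cannot increase $\LL$, and $\LL=\infty$ for commensurable entries. For two incommensurable entries, their sum drops by $d_n$ at each step and is always at least $2d_n$. This gives the Fine--Wilf bound \cite{FW}:
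\begin{equation}
\label{FW}
\LL(p)\leqslant p_i+p_j\qquad\text{if } p_i/p_j\notin\mathbb{Q}.
\end{equation}

The \emph{Rauzy gasket} $\mathcal{R}_m$ consists of the points $x\in[0,1]^m$ with $\sum x_j=1$ for which the following operation never produces a negative entry, however often it is repeated: subtract from the largest entry the sum of the others. The set $\mathcal{R}_3$ is homeomorphic to the Sierpi\'nski gasket \cite{AS}, and its Hausdorff dimension lies strictly between $1$ and $2$, see \cite{AHS,DHS}.

\begin{theorem}
\label{const}
\begin{itemize}
\item[a)] A placement identifies a constant potential if and only if it is admissible.
\item[b)] An admissible placement satisfies $1\leqslant\sum x_j\leqslant m-1$.
\item[c)] A placement with $\sum x_j=1$ is admissible if and only if it belongs to $\mathcal{R}_m\setminus\mathbb{Q}^m$.
\end{itemize}
\end{theorem}
\begin{proof}
a) For a function $g$ on $[0,1]$, extended evenly, put
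\begin{equation}
\label{Fg}
F^g(x,y)=g\Big(\frac{x-y}2\Big)-g\Big(\frac{x+y}2\Big).
\end{equation}
For constant $q$ we have $\phi_n=\sqrt2\sin\pi nx$, so $F_s=F^g$ with $g(t)=\sum s_n\cos2\pi nt$. As $s$ runs over $\h$, the function $g$ runs over all real functions in $H^1(0,1)$ that have zero mean and equal $g^*:=g(1-\cdot)$. The condition $s\in N_-$ says that $g(t)=g(x_j-t)$ on $[0,x_j]$. Since $g=g^*$, it says that $g$ has periods $1-X$.

By Lemma \ref{per}, $N_-=\{0\}$ if $\LL(1-X)\leqslant1$. Otherwise there is a nonconstant Lipschitz $g$ with periods $1-X$. The symmetric functions $g+g^*$ and $gg^*$ have the same periods. They are not both constant, since $g$ would then take at most two values. Subtracting the mean from a nonconstant one, we get $N_-\neq\{0\}$. Reflection and Theorem \ref{crit} finish the proof.

b) We run the algorithm with $b=1$, $p=1-X$, and put
$$x^{(n)}_j=b_n-p^{(n)}_j,\qquad e_n=\sum\nolimits_jx_j^{(n)}-b_n.$$
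The largest entry of $x^{(n)}$ is $x_{\max}=b_n-d_n$, and the other entries add up to $e_n+d_n$. One step replaces $x_{\max}$ by
\begin{equation}
\label{step}
b_n-2d_n=x_{\max}-(\text{sum of the other entries})+e_n,
\end{equation}
deletes any further copies of $x_{\max}$, and keeps the remaining entries. If nothing is deleted, then $e_{n+1}=e_n$.

Let $\LL(1-X)\leqslant1$. Then all entries stay nonnegative, and each deletion strictly decreases $e_n$. Since $e_n\geqslant-d_n\to0$, all $e_n$ are nonnegative. In particular $e_0=\sum x_j-1\geqslant0$. Reflection gives the upper bound.

c) Here $e_0=0$. If $X$ is admissible, no deletion can occur, so (\ref{step}) shows that $X\in\mathcal{R}_m$. Also $X\notin\mathbb{Q}^m$, because $\LL(X)<\infty$.

Conversely, let $X\in\mathcal{R}_m\setminus\mathbb{Q}^m$. At a first deletion the largest entry would be repeated, and the definition of $\mathcal{R}_m$ would force $x^{(n)}=(0,\dots,0,c,c)$ up to order. Reversing the steps would give $X\in c\,\mathbb{Z}^m$, and then $X\in\mathbb{Q}^m$ since $\sum x_j=1$. So there are no deletions, (\ref{step}) is always nonnegative, and $\LL(1-X)\leqslant1$. Some ratio $x_i/x_j$ is irrational, so $\LL(X)\leqslant1$ by (\ref{FW}).
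\end{proof}

\begin{remark}
With Lemma \ref{iso}, the proof gives a theorem of Ambarzumyan type. Zero is the only potential with the free Dirichlet spectra on $(0,x_1),\dots,(0,x_m)$ and $(0,1)$ if and only if $\LL(1-X)\leqslant1$. An example on the critical plane is $X=(\xi^3,\xi^2,\xi)$, where $\xi+\xi^2+\xi^3=1$.
\end{remark}

\subsection{General potentials and three or more sensors}

\begin{theorem}
\label{gen}
Let $m\geqslant3$.
\begin{itemize}
\item[a)] For almost every admissible $X$, the spaces $N_\pm$ are finite dimensional for every $q$, and $X$ identifies all potentials in an open dense subset of $L^2(0,1)$.
\item[b)] Let $X$ be not admissible, and let $1,x_1,\dots,x_m$ be rationally independent. Then for a dense set of potentials one of the spaces $N_\pm$ is infinite dimensional, so these potentials are not identified.
\end{itemize}
\end{theorem}

The equations that define $N_\pm$ involve small divisors, while the potential perturbs them by an operator that gains one derivative. The next lemma shows that with three sensors this gain is enough. We put $\nabla_jg=g(\cdot+p_j)-g$.

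\begin{lemma}
\label{comp}
Let $m\geqslant3$. For almost every $p\in(0,1)^m$ with $\LL(p)\leqslant1$, the following holds with $b=1$.

{\rm (C)} If $g_\nu\in L^2(0,b)$ and $\nabla_jg_\nu\to0$ weakly in $L^2(0,b-p_j)$ for all $j$, then there are constants $c_\nu$ such that $\int_0^t(g_\nu-c_\nu)\to0$ uniformly on $[0,b]$.
\end{lemma}
\begin{proof}
Let $\|\cdot\|$ denote the distance to $\mathbb{Z}$. For almost all $(\omega_2,\omega_3)$,
\begin{equation}
\label{dio}
\sum_{n=1}^\infty\frac1{n^2(\|n\omega_2\|^2+\|n\omega_3\|^2)}<\infty,
\end{equation}
because the $n$-th term raised to the power $3/4$ has integral $Cn^{-3/2}$ over the unit square. After removing a null set we may assume that $1,p_1,\dots,p_m$ are rationally independent, and that (\ref{dio}) holds for $(\xi_2/\xi_1,\xi_3/\xi_1)$ whenever $\xi_1,\xi_2,\xi_3$ are the values at $p$ of three linearly independent integer linear forms.

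In the notation of the previous proof there are then no deletions, all $x_j^{(n)}$ are positive, and $e_n=e_0>0$. The second largest entry of $x^{(n)}$ is at least $e_0/(m-1)$, which exceeds $d_n$ for large $n$. So for some $n$, after renumbering,
\begin{equation}
\label{stop}
p_1^{(n)}+p_2^{(n)}<b_n,\qquad p_3^{(n)}<b_n.
\end{equation}

If $b\geqslant2d$, property (C) for $(b-d,p')$ implies (C) for $(b,p)$. Indeed, let $p_1=d$. For $j\neq1$ we have $g(t+p_j-d)-g(t)=\nabla_jg(t)-\nabla_1g(t+p_j-d)$, so the conclusion holds on $[0,b-d]$. On $[b-d,b]$ we write $g(t)=g(t-d)+\nabla_1g(t-d)$ and use that the primitives of a weakly null sequence tend to zero uniformly.

It remains to prove (C) under (\ref{stop}); we drop the index $n$. Let $h_\nu$ be the $p_1$-periodic extension of $g_\nu|_{(0,p_1)}$. On each period $g_\nu-h_\nu$ is a finite sum of translates of $\nabla_1g_\nu$, so it tends weakly to zero in $L^2(0,b)$. Since $b-p_2>p_1$, we get $\nabla_2h_\nu\to0$ weakly on the circle $\mathbb{R}/p_1\mathbb{Z}$. Next, $\nabla_3h_\nu\to0$ weakly on an arc, and $\nabla_2\nabla_3h_\nu=\nabla_3\nabla_2h_\nu\to0$ weakly on the circle. Finitely many translates of the arc by multiples of $p_2$ cover the circle, so $\nabla_3h_\nu\to0$ weakly on the whole circle.

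Hence $\widehat h_\nu(n)\to0$ for each $n\neq0$ and, with $\omega_j=p_j/p_1$,
$$\sup_\nu\sum_n(\|n\omega_2\|^2+\|n\omega_3\|^2)|\widehat h_\nu(n)|^2<\infty.$$
By (\ref{dio}) and the Cauchy--Schwarz inequality, $\sum_{n\neq0}|\widehat h_\nu(n)/n|\to0$. This gives (C) with $c_\nu=\widehat h_\nu(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gen}]
a) By reflection and Theorem \ref{crit} it suffices to treat $N_-$, assuming (C) for $p=1-X$. Let $X'=X\cup\{1\}$ and $Y=\bigoplus_{x\in X'}L^2(0,x)$. For $g\in L^2(0,1)$ of zero mean we put, using (\ref{Fg}),
$$Wg=(F^g(x,\cdot))_{x\in X'}\in Y,\qquad G(t)=\int_0^tg.$$
Suppose that $Wg_\nu\to0$ weakly. Then $g_\nu(t)-g_\nu(x-t)\to0$ weakly on $(0,x)$ for each $x\in X'$. Combining $x=x_j$ with $x=1$, we get $\nabla_jg_\nu\to0$ weakly. By (C), $G_\nu(t)-c_\nu t\to0$ uniformly. Since $G_\nu(1)=0$, we have $G_\nu\to0$ uniformly.

Thus $W$ is injective, and the map $J:Wg\mapsto G$ takes weakly null sequences to uniformly null ones. We extend $J$ by continuity to the closure of the range of $W$, and by zero to its orthogonal complement. The result is a compact operator from $Y$ to $C_*=\{G\in C[0,1]:G(0)=0\}$.

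We extend $G\in C_*$ oddly, put $\Phi(z,y)=2G(\frac{z-y}2)-2G(\frac{z+y}2)$, and define $R_q:C_*\to Y$ by
$$(R_qG)_x(y)=K_q(x,z)\Phi(z,y)\Big|_{z=0}^{z=x}-\int_0^x\p_zK_q(x,z)\Phi(z,y)\,dz.$$
This bounded operator is an entire function of $q$, and $R_0=0$. If $G$ is the primitive of $g$, then $\p_z\Phi=F^g$, so $(R_qG)_x(y)=\int_0^xK_q(x,z)F^g(z,y)\,dz$.

Let $s\in N_-$ and $k_n^2=\lambda_n$. We put
$$g(t)=c-\sum_n\frac{s_n}{\alpha_n}\frac{\sin^2k_nt}{k_n^2},\quad\text{so that}\quad
F^g(x,y)=\sum_n\frac{s_n}{\alpha_n}\frac{\sin k_nx}{k_n}\frac{\sin k_ny}{k_n},$$
where $c$ makes the mean zero. Both series converge uniformly. Applying $V_q$ to $F^g$ in both variables gives $F_s$; in particular $s\mapsto g$ is injective. The Volterra operator acting in $y$ is invertible on $(0,x)$. So the equalities $F_s(x,y)=0$ for $y<x$, $x\in X'$, become
$$(I+R_qJ)Wg=0.$$
Hence $N_-$ embeds in $\ker(I+R_qJ)$, which is finite dimensional because $J$ is compact.

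The set of $q$ for which $I+R_qJ$ is invertible is open and contains $0$. By the analytic Fredholm theorem, for each $q$ it contains $tq$ for all real $t$ outside a discrete set. So it is dense, and on it $N_-=\{0\}$.

b) After a reflection we may assume that $\LL(p)>1$ for $p=1-X$. Adding a constant to $q$ does not change $N_-$. By Proposition \ref{PT} it is therefore enough to treat the potentials with $\lambda_n=\pi^2n^2$ and $|\kappa_n|=1$ for all $n$ greater than some $n_0$.

Let $\vp_0,\psi_0,\Delta_0$ correspond to the zero potential. As in the method of spectral mappings \cite{FY}, we write
$$\vp=\frac{\psi\vp_0'-\vp\psi_0'}{\Delta_0}\,\vp_0+\frac{\vp\psi_0-\psi\vp_0}{\Delta_0}\,\vp_0'.$$
By (\ref{kappa}) both numerators vanish at $\pi^2n^2$ for $n>n_0$. By (\ref{div}) both fractions become polynomials in $\lambda$ after multiplication by $Q(\lambda)=\prod_{n\leqslant n_0}(\lambda-\pi^2n^2)$. So there are nonzero real polynomials $P_j$ such that
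\begin{equation}
\label{barg}
kQ(k^2)\vp(x_j,k^2)=\operatorname{Im}\big(P_j(2ik)e^{ikx_j}\big),\qquad k\in\mathbb{R}.
\end{equation}

We now construct real $g\in C_0^\infty(0,1)$ that satisfy, with $\p=d/dt$,
\begin{equation}
\label{twist}
(P_j(\p)g)(t)=(P_j(-\p)g)(t+p_j),\qquad 0\leqslant t\leqslant x_j,\quad j=1,\dots,m.
\end{equation}
Take $t_0$ and $\Omega$ from Lemma \ref{per}, with $t_0$ outside the rational span of $1,x_1,\dots,x_m$. Then $\Omega$ contains none of the points $0,1,x_j,p_j$ and is disjoint from $1-\Omega$. The $p_j$ are rationally independent, so there is a homomorphism $\omega\mapsto r_\omega$ from $\sum\mathbb{Z}p_j$ to the multiplicative group of real rational functions with $r_{p_j}(z)=P_j(z)/P_j(-z)$. Let $Z$ be a real common denominator of the $r_\omega$ with $t_0+\omega\in\Omega$. For a real smooth $\chi\neq0$ supported close to $t_0$, put
$$g(t)=\sum_{t_0+\omega\in\Omega}\big((Zr_\omega)(\p)\chi\big)(t-\omega).$$
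Translation by $p_j$ maps $\Omega\cap(0,x_j)$ onto $\Omega\cap(p_j,1)$, and $P_j(z)r_\omega(z)=P_j(-z)r_{\omega+p_j}(z)$. So (\ref{twist}) holds term by term.

Substituting $x_j-t$ for $t$ shows that $g^*$ also satisfies (\ref{twist}). We replace $g$ by $g+g^*$, which is nonzero because all the terms are nonzero and have disjoint supports. Now $g=\sum_{n\geqslant0}g_n\cos2\pi nt$, and (\ref{twist}) says that $P_j(\p)g$ takes equal values at $t$ and $x_j-t$. We take $t=(x_j-y)/2$ and use (\ref{barg}) to get
$$\sum_{n>n_0}g_n\,\pi n\,Q(\lambda_n)\vp(x_j,\lambda_n)\sin\pi ny=0,\qquad 0<y<x_j.$$
Applying $V_q$ in $y$, we see that $N_-$ contains the rapidly decreasing sequence given by $s_n=\alpha_n\lambda_nQ(\lambda_n)g_n$ for $n>n_0$ and $s_n=0$ for $n\leqslant n_0$. It is nonzero, since $g$ is not a trigonometric polynomial. So the linear map $\chi\mapsto s$ is injective, and $\dim N_-=\infty$.
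\end{proof}

\begin{remark}
Suppose that the algorithm reaches (\ref{stop}) without deletions and with $b_i>2d_i$ at the earlier steps. Then (\ref{FW}) gives $\LL\leqslant1$ for almost all nearby lists. Running the algorithm, one finds that almost all placements near $(0.1,0.4,0.53)$ and near $(0.1,0.4,0.58)$ are admissible, while none near $(0.1,0.4,0.55)$ is.

Theorem \ref{gen} leaves out a null set of placements, which includes the critical plane. It also does not assert that a placement which is not admissible fails for every potential.
\end{remark}

\subsection{Two sensors}

Let $m=2$. The sensors cut $(0,1)$ into three intervals with lengths $l_1,l_2,l_3$ and Dirichlet spectra $\Sigma_1,\Sigma_2,\Sigma_3$. After a reflection we may assume that $\theta:=l_3-l_1=1-x_1-x_2\geqslant0$. Let $\delta$ be the greatest common measure of $l_2$ and $l_3$, with $\delta=0$ if they are incommensurable.

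\begin{theorem}
\label{two}
\begin{itemize}
\item[a)] If $\theta=0$, then $X$ identifies $q$ if and only if $\Sigma_2\cap(\Sigma_1\cup\Sigma_3)=\emptyset$.
\item[b)] If $\theta>0$ and $\theta\geqslant\delta$, then $X$ identifies no potential.
\item[c)] If $0<\theta<\delta$, then $X$ identifies some potentials. Each of them has equal mean values on $(x_1,x_2)$ and $(x_2,1)$.
\end{itemize}
\end{theorem}
\begin{proof}
We write $\vp_j=\vp(x_j,\cdot)$ and $\psi_j=\psi(x_j,\cdot)$. Let $S$ be the characteristic function of $(x_1,x_2)$, with zeros $\mu_1<\mu_2<\dots$. Then $\psi_1\vp_2-\psi_2\vp_1=\Delta S$. At $\lambda=\mu_r$ all solutions satisfy $y(x_2)=\gamma_ry(x_1)$ with the same $\gamma_r\neq0$. The common zeros of $\vp_1,\vp_2$ form $\Sigma_1\cap\Sigma_2$, and those of $\psi_1,\psi_2$ form $\Sigma_2\cap\Sigma_3$. By Lemma \ref{common}, both sets must be empty if $q$ is identified. We consider only such $q$ from now on. For $\delta>0$ we write $l_2=M\delta$, $l_3=M'\delta$ with coprime $M,M'$.

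\emph{Step 1: proof of a).} For $s\in N_-$ put $v_j(\lambda)=\int_{x_j}^1F_s(x_j,y)\psi(y,\lambda)\,dy$. By (\ref{asym}) and an integration by parts, $v_j\in E(1-x_j,2)$. Also
\begin{equation}
\label{interp}
v_j(\lambda_n)=s_n\psi_j(\lambda_n),\qquad j=1,2.
\end{equation}
Hence, by (\ref{kappa}) and (\ref{div}),
$$f=\frac{v_1\psi_2-v_2\psi_1}{\Delta}\in E(\theta,2),\qquad h=\frac{v_1\vp_2-v_2\vp_1}{\Delta}\in E(l_2,2),$$
and these functions satisfy
\begin{equation}
\label{Sv}
Sv_j=h\psi_j-f\vp_j.
\end{equation}
If $f=0$, then $h$ vanishes on $\Sigma_2$, so $h/S\in E(0,1)=\{0\}$. Then $v_1=v_2=0$, and (\ref{interp}) gives $s=0$.

The sign of $\theta$ has not been used, and $f=0$ whenever $\theta\leqslant0$. So $N_-=\{0\}$ for $\theta=0$ and, by reflection, $N_+=\{0\}$ for all $\theta\geqslant0$. This proves a).

\emph{Step 2: existence in c).} Let $q=0$ on $(x_1,x_2)$, so that $\mu_{Mr}=(\pi r/\delta)^2$. On $(0,x_1)$ let $q$ be a constant for which $\Sigma_1\cap\Sigma_2=\emptyset$. Then $\vp_2$ has no zeros in $\Sigma_2$. By Proposition \ref{PT} we can choose $q$ on $(x_2,1)$ with eigenvalues $(\pi n/l_3)^2+\varepsilon_n$, where
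$$\varepsilon_{M'r}=e^{-r}\min\{1,|\vp_2(\mu_{Mr})|\},\qquad \varepsilon_n=0\ \text{ if } M'\nmid n.$$
Then $\Sigma_2\cap\Sigma_3=\emptyset$. Since $\dot\psi_2$ is bounded on $[0,\infty)$, we have $|\psi_2(\mu_{Mr})|\leqslant C\varepsilon_{M'r}$.

For $s\in N_-$, equation (\ref{Sv}) now gives $|f(\mu_{Mr})|\leqslant Ce^{-r}$. By the Paley--Wiener theorem, $kf(k^2)=\int_0^\delta w(y)\sin ky\,dy$, where $w\in L^2$ vanishes on $(\theta,\delta)$. The sine coefficients of $w$ on $(0,\delta)$ decay exponentially. So $w$ is real analytic, and therefore zero. Thus $f=0$, and $q$ is identified by Step 1.

\emph{Step 3: a construction of elements of $N_-$.} Let $\theta>0$ and $\mathcal{J}=\{r:|\psi_2(\mu_r)|<r^{-3}\}$. Suppose that some nonzero $f\in E(\theta,10)$, real on $\mathbb{R}$, vanishes at $\mu_r$ for all but finitely many $r\in\mathcal{J}$. We show that $N_-\neq\{0\}$. Put
$$A=\frac fS,\qquad B(\lambda)=\sum_r\frac{\beta_r}{\lambda-\mu_r},\qquad \beta_r=\frac{f\vp_2}{\dot S\psi_2}(\mu_r),\qquad v_j=B\psi_j-A\vp_j.$$
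Since $|\dot S(\mu_r)|\asymp r^{-2}$, we have $\beta_r=O(r^{-6})$. The residue of $v_2$ at $\mu_r$ is zero, and it equals $\gamma_r$ times that of $v_1$. So both $v_j$ are entire.

For large $\lambda$ outside the discs $U_r=\{|\lambda-\mu_r|<r^{-2}\}$ we have $|S|\geqslant c|k|^{-4}e^{l_2\tau}$, and therefore
\begin{equation}
\label{AB}
A=O\big(|k|^{-6}e^{(\theta-l_2)\tau}\big),\qquad B=O(|k|^{-2}).
\end{equation}
To get the bound for $B$, note that $O(|k|)$ terms have $|\lambda-\mu_r|<|\lambda|/2$, and each of them is $O(|k|^{-4})$. Since $\theta-l_2+x_j\leqslant1-x_j$, the maximum principle gives $v_j\in E(1-x_j,3)$.

We have $v_1\psi_2-v_2\psi_1=f\Delta$, so (\ref{interp}) defines real numbers $s_n$. We claim that $s_n=O(n^{-2})$. For large $n$ there are three cases.
\begin{itemize}
\item If $\lambda_n$ lies in no disc $U_r$, then $s_n=B(\lambda_n)-A(\lambda_n)/\kappa_n$ and (\ref{AB}) applies.
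\item If $\lambda_n\in U_r$ with $r\in\mathcal{J}$, then $A$ and $B$ are holomorphic in $U_r$. The same formula holds, and (\ref{AB}) extends to $U_r$ by the maximum principle.
\item If $\lambda_n\in U_r$ with $r\notin\mathcal{J}$, then $|\psi_2|\geqslant r^{-3}/2$ on $\overline{U_r}$, because $\dot\psi_2=O(r^{-2})$ there. So $v_2/\psi_2=B-A\vp_2/\psi_2$ is holomorphic in $U_r$ and is $O(r^{-2})$ on its boundary. Its value at $\lambda_n$ is $s_n$.
\end{itemize}
Thus $s\in\h$. For $y<x_j$ the function $v_j(\lambda)\vp(y,\lambda)/\Delta(\lambda)$ is $O(|\lambda|^{-3/2})$ on the circles $|k|=\pi(n+1/2)$, so its residues add up to zero. By (\ref{kappa}) and (\ref{interp}) they equal $-s_n\phi_n(x_j)\phi_n(y)$. Hence $s\in N_-$. If $s$ were zero, we would have $v_j/\Delta\in E(-x_j,2)=\{0\}$ and then $f=0$. So $N_-\neq\{0\}$.

\emph{Step 4: the choice of $f$.} By (\ref{asym}), $\sqrt{\mu_r}\,\psi_2(\mu_r)=\sin(\pi rl_3/l_2)+O(1/r)$. So $\|rl_3/l_2\|=O(1/r)$ for $r\in\mathcal{J}$. Fix a nonzero real even $\chi\in C_0^\infty(-\theta/2,\theta/2)$. If $\mathcal{J}$ is finite, we take $f(k^2)=\widehat\chi(k)$.

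Let $\delta=0$ and let $\mathcal{J}$ be infinite. Then the gaps in $\mathcal{J}$ tend to infinity. By Ingham's theorem \cite{I}, exponentials whose frequencies are separated by more than $2\pi/\theta+1$ form a minimal family in $L^2(-\theta/2,\theta/2)$. So there is a $w$ in this space with $\widehat w(0)=1$ and $\widehat w(\pm\sqrt{\mu_r})=0$ for all large $r\in\mathcal{J}$. We may replace $w$ by the real part of its even part, and we take $f(k^2)=\widehat w(k)\widehat\chi(k)$.

Let $\delta>0$. Then all large elements of $\mathcal{J}$ are multiples of $M$. By Proposition \ref{PT}, $(\mu_{Mr})_r$ is the Dirichlet spectrum of a potential on an interval of length $\delta$. Dividing its characteristic function by five of its linear factors, we get $f\in E(\delta,11)$. This $f$ is suitable when $\theta\geqslant\delta$, which completes the proof of b).

Finally, let $\delta>0$ and let the mean values of $q$ on $(x_1,x_2)$ and $(x_2,1)$ differ. Then the difference between $\mu_{Mr}$ and the $(M'r)$-th point of $\Sigma_3$ tends to a nonzero limit. Between these two points $|\dot\psi_2|\asymp r^{-2}$, so $|\psi_2(\mu_{Mr})|\geqslant cr^{-2}$ for large $r$. Hence $\mathcal{J}$ is finite and $q$ is not identified. This completes the proof of c).
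\end{proof}

\begin{remark}
The sufficiency in a) is close to the three spectra theorem \cite{P,GS}. Since $N_\pm$ can only shrink when sensors are added, Step 1 also gives an explicit test for any $m$. If $x_1+x_2\leqslant1\leqslant x_{m-1}+x_m$, then $X$ identifies every $q$ for which $(0,x_1)$ and $(x_1,x_2)$ have disjoint Dirichlet spectra, and so do $(x_{m-1},x_m)$ and $(x_m,1)$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AS} P. Arnoux, \v{S}. Starosta, \emph{The Rauzy gasket}, in: Further Developments in Fractals and Related Fields, Birkh\"auser, 2013, 1--23.

\bibitem{AI} S. A. Avdonin, S. A. Ivanov, \emph{Families of Exponentials}, Cambridge University Press, 1995.

\bibitem{AMM} S. A. Avdonin, A. S. Mikhaylov, V. S. Mikhaylov, \emph{On some applications of the Boundary Control method to spectral estimation and inverse problems}, 2014; posted on arXiv in May 2025.

\bibitem{AMR} S. A. Avdonin, V. S. Mikhaylov, K. Ramdani, \emph{Reconstructing the potential for the one-dimensional Schr\"odinger equation from boundary measurements}, IMA J. Math. Control Inform. 31 (2014), 137--150.

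\bibitem{AHS} A. Avila, P. Hubert, A. Skripchenko, \emph{On the Hausdorff dimension of the Rauzy gasket}, Bull. Soc. Math. France 144 (2016), 539--568.

\bibitem{CMR} M. G. Castelli, F. Mignosi, A. Restivo, \emph{Fine and Wilf's theorem for three periods and a generalization of Sturmian words}, Theoret. Comput. Sci. 218 (1999), 83--94.

\bibitem{DHS} I. Dynnikov, P. Hubert, A. Skripchenko, \emph{Dynamical systems around the Rauzy gasket and their ergodic properties}, arXiv:2011.15043.

\bibitem{F} A. Feizmohammadi, \emph{Reconstruction of 1-D evolution equations and their initial data from one passive measurement}, arXiv:2501.10590.

\bibitem{FK} A. Feizmohammadi, Y. Kian, \emph{Recovery of Sturm--Liouville operators from partial boundary spectral data and applications}, arXiv:2509.04289.

\bibitem{FW} N. J. Fine, H. S. Wilf, \emph{Uniqueness theorems for periodic functions}, Proc. Amer. Math. Soc. 16 (1965), 109--114.

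\bibitem{FY} G. Freiling, V. Yurko, \emph{Inverse Sturm--Liouville Problems and Their Applications}, Nova Science, 2001.

\bibitem{GS} F. Gesztesy, B. Simon, \emph{On the determination of a potential from three spectra}, Amer. Math. Soc. Transl. Ser. 2, 189 (1999), 85--92.

\bibitem{I} A. E. Ingham, \emph{Some trigonometrical inequalities with applications to the theory of series}, Math. Z. 41 (1936), 367--379.

\bibitem{L} B. M. Levitan, \emph{Inverse Sturm--Liouville Problems}, VNU Science Press, 1987.

\bibitem{MT} K. Mochizuki, I. Trooshin, \emph{Inverse problem for interior spectral data of the Sturm--Liouville operator}, J. Inverse Ill-Posed Probl. 9 (2001), 425--433.

\bibitem{P} V. N. Pivovarchik, \emph{An inverse Sturm--Liouville problem by three spectra}, Integral Equations Operator Theory 34 (1999), 234--243.

\bibitem{PT} J. P\"oschel, E. Trubowitz, \emph{Inverse Spectral Theory}, Academic Press, 1987.

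\bibitem{S1} T. Suzuki, \emph{Remarks on the uniqueness in an inverse problem for the heat equation. I, II}, Proc. Japan Acad. Ser. A 58 (1982), nos. 3 and 5.

\bibitem{S2} T. Suzuki, \emph{Inverse problems for heat equations on compact intervals and on circles, I}, J. Math. Soc. Japan 38 (1986), 39--65.

\bibitem{SM} T. Suzuki, R. Murayama, \emph{A uniqueness theorem in an identification problem for coefficients of parabolic equations}, Proc. Japan Acad. Ser. A 56 (1980), 259--263.

\bibitem{TZ} R. Tijdeman, L. Zamboni, \emph{Fine and Wilf words for any periods}, Indag. Math. 14 (2003), 135--147.

\end{thebibliography}

\end{document}
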